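# The Largest Regular Lagrangian Classes of Vector Quasi-Equilibrium Problems, for Every Dimension of the Image Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a linear space of $C^2$ functions of $n$ variables a Lagrangian class if every solution of a vector quasi-equilibrium problem, with $m$ criteria and $p$ inequality constraints taken from the space and satisfying the Slater condition, yields a saddle point of the Lagrangian. No convexity is assumed. We determine the largest dimension of such a class for all $n,m,p\ge1$, under a regularity assumption that holds whenever the class contains the affine functions and the squared norm. With $k=m+p-1$, regular classes exist exactly when $n\ge k$, and the largest dimension is given by a knapsack problem whose weights involve real, complex and quaternionic Hurwitz numbers. It is attained by classes of quadratic functions that remain image convex for all variable cones with nonempty interior. For fixed $k\ge3$ and large $n$ we obtain a closed formula. Its leading term $n^2/(8\lceil k/4\rceil^2)$ comes from quaternionic matrix programming, and its linear term is exceptional for $k=5$.

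**Keywords:** Image space analysis, Generalized convexity, Quasi-equilibrium problems, S-procedure, Hurwitz problem

**AMS subject classification:** 90C29, 90C46, 90C26, 15A63

## 1 Introduction

In the image space approach [1], Lagrangian optimality conditions for a vector quasi-equilibrium problem (for short, VQEP) come from the linear separation of two sets. Li and Mastroeni [2, 3] obtained this separation, and with it saddle points and gap functions, under generalized subconvexlikeness of the data (see also [4]). This assumption is much weaker than convexity, but it has to be checked problem by problem.

There are, however, whole linear spaces of nonconvex functions for which Lagrangian conditions always hold, if the number of constraints is limited. The examples include real quadratic functions with one constraint [5], complex ones with two constraints [6], their quaternionic and Jordan-algebraic relatives [7, 8], and quadratic matrix programs [9, 10]. These results are sufficient conditions. They do not say how large such a space can be, or whether nonquadratic functions could make it larger.

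The purpose of this paper is to answer this question for every number of variables, criteria and constraints. Let $\Delta(n,k)$ be the largest dimension of a regular Lagrangian class (Definitions 2.1 and 2.2) in $n\ge k$ variables, when the image space has dimension $k+1$. Theorem 4.1 expresses $\Delta(n,k)$ exactly in terms of Hurwitz numbers and shows that it is attained by quadratic functions. In particular,
$$\Delta(n,k)\le 2n^2/k^2+3n .$$
The Hurwitz numbers cannot be avoided: for $2k\le n<3k$, computing $\Delta(n,k)$ is an instance of the classical problem on products of sums of squares. They can all be evaluated when $k\ge3$ is fixed and $n$ is large, which gives the closed formula of Theorem 5.1. For example, if $4$ divides $k$, $k$ divides $n$ and $n$ is large, then the functions
$$Y\mapsto \operatorname{Re}\operatorname{tr}(Y^*AY)+\text{affine function},\qquad Y\in\mathbb H^{(n/k)\times(k/4)},\quad A=A^*,$$
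form a largest regular class.

Two ingredients are adapted from earlier work. Bounding a space of functions by its Hessians at one point is Kuiper's method for tight immersions [11]. That multiple extreme eigenvalues produce hidden convexity is known from [9, 10, 12]. The main step here is the sharp bound for spaces of matrices whose smallest eigenvalue always has multiplicity at least $k$, proved in Section 4.

The paper is organized as follows. Section 2 contains the definitions and preliminary results. In Section 3, the problem is reduced to one on spaces of symmetric matrices, which is solved in Section 4. Section 5 is devoted to the closed formula.

## 2 Preliminary Results

We denote by $|\cdot|$ the Euclidean norm and by $\mathbb S^n$ the space of real symmetric $n\times n$ matrices, which we identify with quadratic forms. The *index* of $A\in\mathbb S^n$ is the number of its negative eigenvalues, and $\mu(A)$ is its smallest eigenvalue. A matrix is *scalar* if it is a multiple of the identity. We set $\operatorname{cone}M:=\bigcup_{t\ge0}tM$, and $P^*$ is the positive polar of a cone $P$.

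Let $X\subseteq\mathbb R^n$ be open, and let $n,m,p\ge1$. Let $f:X\times X\to\mathbb R^m$ satisfy $f(x,x)=0$, and let $g:X\times X\to\mathbb R^p$. For $x\in X$, let $C(x)\subseteq\mathbb R^m$ and $D(x)\subseteq\mathbb R^p$ be closed convex cones, with $C(x)$ pointed, and set
$$K(x):=\{y\in X: g(x,y)\in D(x)\},\qquad F(x;y):=(f(x,y),g(x,y)).$$
VQEP consists in finding $x\in K(x)$ such that
$$f(x,y)\notin C(x)\setminus\{0\},\qquad\forall y\in K(x). \tag{1}$$
Weak VQEP is obtained by writing $\operatorname{int}C(x)$ in place of $C(x)\setminus\{0\}$. The *Slater condition* holds at $x$ if $g(x,\hat y)\in\operatorname{int}D(x)$ for some $\hat y\in X$.

For $x\in K(x)$ and $(\theta,\lambda)\in C(x)^*\times D(x)^*$, the triple $(x,\theta,\lambda)$ is a saddle point of the generalized Lagrangian of [3] if and only if
$$\langle\theta,f(x,y)\rangle+\langle\lambda,g(x,y)\rangle\le0,\qquad\forall y\in X. \tag{2}$$

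**Definition 2.1** A linear space $\mathcal F\subseteq C^2(X)$ is a *Lagrangian class of type $(m,p)$* if the following holds. Whenever $x$ solves a VQEP with $C\equiv\mathbb R^m_+$ and $D\equiv\mathbb R^p_+$, the components of $F(x;\cdot)$ belong to $\mathcal F$, and the Slater condition holds at $x$, there is a nonzero $(\theta,\lambda)\in\mathbb R_+^m\times\mathbb R_+^p$ satisfying (2).

**Definition 2.2** The space $\mathcal F$ is *regular* if there is at least one point $x\in X$ such that:

- (R1) every vector of $\mathbb R^n$ is the gradient at $x$ of a function in $\mathcal F$ vanishing at $x$;
- (R2) some $q\in\mathcal F$ has $q(x)=0$, $\nabla q(x)=0$ and $\nabla^2q(x)$ positive definite;
- (R3) for each neighborhood $N$ of $x$, some $\psi\in\mathcal F$ has $\psi(x)>0$ and $\psi<0$ on $X\setminus N$.

Every space containing the affine functions and $|y|^2$ is regular. Remark 3.1 shows that some assumption of this kind is needed.

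Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$, and let $\delta=\delta(\mathbb F)\in\{1,2,4\}$ be its real dimension. The space $\mathbb F^{r\times s}$ carries the inner product $\operatorname{Re}\operatorname{tr}(Y^*Y')$.

**Definition 2.3** The *Hurwitz number* $\eta_{\mathbb F}(k,s)$ is the largest $u\ge0$ for which there is a real-linear map $M:\mathbb R^k\to\mathbb F^{u\times s}$ with
$$M(z)M(z)^*=|z|^2I_u,\qquad\forall z\in\mathbb R^k. \tag{3}$$

Clearly $\eta_{\mathbb F}(k,s)\le s$, and $\eta_{\mathbb F}(k,s)\ge1$ if and only if $\delta s\ge k$. The number $\eta_{\mathbb R}(k,s)$ is the largest $u$ for which there is a bilinear map $\mathbb R^u\times\mathbb R^k\to\mathbb R^s$ that multiplies norms. Finding it is Hurwitz's problem [13]. The map $(c,z)\mapsto cM(z)$, $c\in\mathbb F^{1\times u}$, shows that
$$\delta\,\eta_{\mathbb F}(k,s)\le\eta_{\mathbb R}(k,\delta s). \tag{4}$$

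We need two classical results, the Hopf–Stiefel theorem and the structure theorem for real matrix $*$-algebras.

**Lemma 2.1** [13, Chapter 12] *The binomial coefficient $\binom si$ is even whenever $s-k<i<\eta_{\mathbb R}(k,s)$.*

**Lemma 2.2** (see [14]) *Let $\mathfrak A$ be an algebra of linear operators on a real Euclidean space $H$, containing the identity and closed under transposition. Then $H$ is an orthogonal sum of spaces isometric to $\mathbb F_i^{r_i\times s_i}$, in such a way that $\mathfrak A$ is the direct sum of the algebras $\mathbb F_i^{r_i\times r_i}$, acting by left multiplication.*

**Definition 2.4** A linear space $W\subseteq\mathbb S^n$ is *$k$-admissible* if it contains a positive definite matrix, and each of its elements is either positive semidefinite or of index at least $k$.

This property forces $n\ge k$. It is invariant under linear changes of variables, so we may assume $I\in W$. Then $\mu(A)$ has multiplicity at least $k$ for every $A\in W$, as one sees from $A-(\mu(A)+\varepsilon)I$.

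We call $A\in W$ *generic* if this multiplicity is constant near $A$ in $W$, and we write $E(A)$ for the eigenspace of $\mu(A)$. Since the multiplicity is upper semicontinuous and integer valued, the generic matrices form a dense open subset of $W$.

**Lemma 2.3** *Let $W$ be $k$-admissible with $I\in W$, and let $A_0\in W$ be generic with $\mu(A_0)=0$. Set $E:=E(A_0)$ and $H:=E^\perp$, and write each $A\in W$ as*
$$A=\begin{pmatrix}A_E&B(A)^\top\\ B(A)&A_H\end{pmatrix}\quad\text{on }E\oplus H.$$
*Then $A_E$ and $B(A)^\top(A_0)_H^{-1}B(A)$ are scalar.*

**Proof** For small $t$, the number $\mu_t:=\mu(A_0+tA)=O(t)$ has multiplicity $\dim E$. The matrix $A_0+tA-\mu_tI$ is positive definite on $H$ and has rank $\dim H$, so its Schur complement vanishes:
$$tA_E-\mu_tI=t^2B(A)^\top\big((A_0+tA)_H-\mu_tI\big)^{-1}B(A).$$
Dividing by $t$ and letting $t\to0$ shows that $A_E$ is scalar. Hence the left side is scalar for all small $t$. Dividing by $t^2$ and letting $t\to0$ gives the second assertion. $\square$

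## 3 Lagrangian Type Optimality Conditions and Admissible Spaces

We first attach an admissible space to every regular Lagrangian class.

**Theorem 3.1** *Let $\mathcal F$ be a regular Lagrangian class of type $(m,p)$, and let $k:=m+p-1$. Then there is a $k$-admissible $W\subseteq\mathbb S^n$ such that $\dim\mathcal F=n+1+\dim W$.*

**Proof** Let $x$ and $q$ be as in Definition 2.2, and set
$$\mathcal F_x:=\{h\in\mathcal F:h(x)=0,\ \nabla h(x)=0\},\qquad W:=\{\nabla^2h(x):h\in\mathcal F_x\}.$$
By (R1) and (R3), $\mathcal F_x$ has codimension $n+1$ in $\mathcal F$. We claim that
$$h\in\mathcal F_x,\quad\operatorname{index}\nabla^2h(x)<k\quad\Longrightarrow\quad h\ge0\text{ on }X. \tag{5}$$
Together with (R2), this shows that $W$ is $k$-admissible. It also shows that $h\mapsto\nabla^2h(x)$ is injective on $\mathcal F_x$, because a zero Hessian gives both $h\ge0$ and $-h\ge0$. Thus (5) implies the theorem.

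To prove (5), we may replace $h$ by $h+\varepsilon q$ with small $\varepsilon>0$ and assume that $\nabla^2h(x)$ is nonsingular, of index $j\le k-1$. By (R1), choose $\gamma=(\gamma_1,\dots,\gamma_j)\in\mathcal F^j$, vanishing at $x$, whose gradients at $x$ form a basis of the negative eigenspace of $\nabla^2h(x)$. For large $L$, the Hessian of $h+L|\gamma|^2$ at $x$ is positive definite. Therefore $h+|\gamma|>0$ on $N\setminus\{x\}$ for some neighborhood $N$ of $x$. Take $\psi$ as in (R3).

Let $v_0,\dots,v_j$ be the vertices of a simplex in $\mathbb R^j$ containing the unit ball, and set $\varphi_i:=-h+\langle v_i,\gamma\rangle$. If $j=0$, this means $\varphi_0:=-h$. Since $\min_i\varphi_i\le-h-|\gamma|$, the system
$$\varphi_0(y)\ge0,\ \dots,\ \varphi_j(y)\ge0,\quad\psi(y)\ge0,\qquad y\in X, \tag{6}$$
has the only solution $y=x$.

Take $\varphi_0,\dots,\varphi_j$, in this order, as the first $j+1$ components of $F(x;\cdot)$. Fill any remaining criteria with $\varphi_0$ and any remaining constraints with $\psi$. Since $j+1<m+p$, the function $\psi$ does occur. Set $F(x';\cdot):=0$ for $x'\ne x$. By (6), $x$ solves this VQEP.

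The function $\varphi_0$ is not a constraint, and the gradients of $\varphi_1,\dots,\varphi_j$ at $x$ are linearly independent. Hence all constraints are positive at some point near $x$, which is the Slater condition.

Now (2) gives nonnegative numbers $\alpha_i,\beta$, not all zero, with $\sum_i\alpha_i\varphi_i+\beta\psi\le0$ on $X$. Evaluation at $x$ yields $\beta=0$. After normalization, $-h+\langle v,\gamma\rangle\le0$ on $X$ for some $v\in\mathbb R^j$, with equality at $x$. Differentiating at $x$ gives $v=0$, so $h\ge0$. $\square$

For the converse, let $Q(W)$ be the space of polynomials of degree at most two on $\mathbb R^n$ whose Hessians belong to $W$. Its dimension is $n+1+\dim W$.

**Theorem 3.2** *Let $W\subseteq\mathbb S^n$ be $k$-admissible, and let $G:\mathbb R^n\to\mathbb R^\ell$, with $\ell\le k+1$, have components in $Q(W)$. Then $\mathcal K:=\operatorname{cl}\operatorname{cone}G(\mathbb R^n)$ is convex.*

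**Proof** Assume $I\in W$, and let $\Phi$ be the homogeneous quadratic part of $G$. The set $\mathcal C:=\{c:\mathcal K+\mathbb R_+c\subseteq\mathcal K\}$ is a closed convex cone.

Let $A$ be generic and $E:=E(A)$. By Lemma 2.3, there is $c\in\mathbb R^\ell$ with $\Phi(v)=|v|^2c$ for all $v\in E$. Fix $z\in\mathbb R^n$ and consider
$$\Lambda(t,v,s):=tG(z)+G'(z)v+sc,\qquad \mathcal L:=\{(t,v,s)\in\mathbb R_+\times E\times\mathbb R_+:|v|^2\le ts\}.$$
At a boundary point of $\mathcal L$ with $t>0$ we have $\Lambda(t,v,s)=tG(z+v/t)$. By continuity, $\Lambda$ maps the whole boundary of $\mathcal L$ into $\mathcal K$.

The linear map $\Lambda$ has a nonzero kernel, since $\dim E+2>\ell$. As $\mathcal L$ contains no line, every point of $\mathcal L$ can be moved along this kernel to the boundary. Hence $\Lambda(\mathcal L)\subseteq\mathcal K$. In particular, $tG(z)+sc\in\mathcal K$ for all $t,s\ge0$ and all $z$, so $c\in\mathcal C$.

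Next, $\Phi(\xi)\in\mathcal C$ for every $\xi\in\mathbb R^n$. Otherwise some $\pi\in\mathcal C^*$ has $\langle\pi,\Phi(\xi)\rangle<0$, so the form $\langle\pi,\Phi\rangle\in W$ has a negative eigenvalue. For a generic $A$ close to this form and a unit vector $v\in E(A)$, we get $\langle\pi,\Phi(v)\rangle<0$. This contradicts $\Phi(v)\in\mathcal C$.

Finally, for $y,y'\in\mathbb R^n$ and $\alpha\in[0,1]$,
$$\alpha G(y)+(1-\alpha)G(y')=G(\alpha y+(1-\alpha)y')+\alpha(1-\alpha)\Phi(y-y')\in\mathcal K .$$
Thus the closed cone $\mathcal K$ is convex. $\square$

When $C(x)$ and $D(x)$ have nonempty interior, the cone $C(x)^*\times D(x)^*$ has a compact base $\Pi(x)$. The function considered in [3] is
$$\phi(x):=\min_{(\theta,\lambda)\in\Pi(x)}\ \sup_{y\in X}\big[\langle\theta,f(x,y)\rangle+\langle\lambda,g(x,y)\rangle\big],$$
which is nonnegative whenever $x\in K(x)$.

**Corollary 3.1** *Let $W\subseteq\mathbb S^n$ be $k$-admissible, $X=\mathbb R^n$ and $m+p\le k+1$. Suppose that $x\in K(x)$, that $C(x)$ and $D(x)$ have nonempty interior, and that the components of $F(x;\cdot)$ belong to $Q(W)$. Then:*

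*(i) the set $\operatorname{cone}F(x;X)-\operatorname{int}(C(x)\times D(x))$ is convex, that is, $F(x;\cdot)$ is generalized subconvexlike with respect to $-(C(x)\times D(x))$;*

*(ii) if $x$ solves weak VQEP, then (2) holds for some nonzero $(\theta,\lambda)\in C(x)^*\times D(x)^*$;*

*(iii) under the Slater condition, $x$ solves weak VQEP if and only if $\phi(x)=0$.*

*In particular, $Q(W)$ is a regular Lagrangian class of type $(m,p)$.*

**Proof** Let $\mathcal K:=\operatorname{cl}\operatorname{cone}F(x;X)$ and $\mathcal H:=\operatorname{int}(C(x)\times D(x))$. Since $\mathcal H$ is open, the set in (i) equals $\mathcal K-\mathcal H$, which is convex by Theorem 3.2.

If $x$ solves weak VQEP, then $F(x;X)$ misses the open cone $\mathcal H$. As $0\notin\mathcal H$, so does $\mathcal K$. Separating the two convex cones gives (ii).

The equality $\phi(x)=0$ means that (2) holds for some nonzero $(\theta,\lambda)$. The Slater condition then forces $\theta\ne0$, and (2) excludes $f(x,y)\in\operatorname{int}C(x)$ for $y\in K(x)$. Together with (ii), this proves (iii).

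Solutions of VQEP solve weak VQEP, so $Q(W)$ is a Lagrangian class. It is regular because it contains the affine functions and a positive definite quadratic form. $\square$

**Remark 3.1** Regularity cannot be dropped. Let $\gamma:\mathbb R\to\mathbb R^N$ be smooth with dense image, and let $\mathcal F:=\operatorname{span}\{1,\gamma_1,\dots,\gamma_N\}$. Every map with components in $\mathcal F$ has an image that is dense in an affine subspace. The proof of (ii) therefore shows that $\mathcal F$ is a Lagrangian class of every type, although $N$ is arbitrary.

## 4 The Maximal Dimension

By Section 3, it remains to find the largest dimension of a $k$-admissible space. Fix $k\ge1$. A *block* is a triple $\tau=(\mathbb F,r,s)$ of a field $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ and positive integers $r,s$ with $\delta s\ge k$. Its *size* and *weight* are
$$\nu(\tau):=\delta rs,\qquad w(\tau):=r+\frac{\delta r(r-1)}2+\delta r\,\eta_{\mathbb F}(k,s).$$
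The first two terms of $w(\tau)$ give the real dimension of the space of Hermitian matrices in $\mathbb F^{r\times r}$. Define
$$\omega_k(N):=\max\Big\{\sum_iw(\tau_i):\ \sum_i\nu(\tau_i)\le N\Big\}, \tag{7}$$
where the maximum runs over finite, possibly empty, lists of blocks. The function $\omega_k$ is nondecreasing and superadditive. Appending the block $(\mathbb R,1,k)$ to a list shows that
$$1+\omega_k(N-k)\le\omega_k(N),\qquad N\ge k. \tag{8}$$

We begin with the construction. The forms below are of the kind used in matrix realizations of homogeneous cones [15].

**Proposition 4.1** *For $n\ge k$ there is a $k$-admissible $W\subseteq\mathbb S^n$ with $\dim W=1+\omega_k(n-k)$.*

**Proof** Take an optimal list of blocks $(\mathbb F_i,r_i,s_i)$ for $N=n-k$, and maps $M_i$ as in (3) with $u_i=\eta_{\mathbb F_i}(k,s_i)$. On $\mathbb R^k\times\prod_i\mathbb F_i^{r_i\times s_i}$ consider the forms
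$$\alpha|z|^2+\sum_i\operatorname{Re}\operatorname{tr}\big(Y_i^*A_iY_i+2Y_i^*G_iM_i(z)\big), \tag{9}$$
where $\alpha\in\mathbb R$, $A_i=A_i^*\in\mathbb F_i^{r_i\times r_i}$ and $G_i\in\mathbb F_i^{r_i\times u_i}$. They form a space of dimension $1+\omega_k(n-k)$ that contains the identity.

If $v^*A_iv<0$ for some $i$ and some column $v$, then (9) is negative definite on the subspace $\{Y_i=vy: y\in\mathbb F_i^{1\times s_i}\}$, the other variables being zero. This subspace has dimension $\delta_is_i\ge k$.

If all $A_i$ are positive definite, we complete the squares in the $Y_i$. By (3), the remainder is
$$\Big(\alpha-\sum_i\operatorname{tr}(G_i^*A_i^{-1}G_i)\Big)|z|^2,$$
so the index is $0$ or $k$.

If all $A_i$ are positive semidefinite and (9) is not, adding a small positive multiple of the identity leads to the previous case. So the index is again at least $k$, and the space is $k$-admissible.

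If there are fewer than $n$ variables, replace each matrix $A$ by $\operatorname{diag}(A,(\operatorname{tr}A)I)$ with an identity block of the required size. This preserves admissibility and dimension. $\square$

The upper bound rests on the next lemma. Its proof uses the classical principle that the tangent space to the image of a map of constant rank is the same along a fiber.

**Lemma 4.1** *Let $W$ be $k$-admissible with $I\in W$. There is a generic $A_0\in W$ with $\mu(A_0)=0$ such that, in the notation of Lemma 2.3, the spaces*
$$\mathcal B:=\{B(A):A\in W\},\qquad W_E:=\{A\in W:AE=\{0\}\}$$
*satisfy*
$$\dim W=1+\dim\mathcal B+\dim W_E, \tag{10}$$
$$A_H(A_0)_H^{-1}\mathcal B\subseteq\mathcal B,\qquad\forall A\in W_E. \tag{11}$$

**Proof** Choose a generic $A_0$ for which $\dim W_{E(A_0)}$ is minimal, and subtract $\mu(A_0)I$. The map $A\mapsto(A_E,B(A))$ has kernel $W_E$. By Lemma 2.3 and since $I\in W$, its image is $\mathbb RI_E\times\mathcal B$. This proves (10).

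Near $A_0$ in $W$, the smallest eigenvalue has constant multiplicity and is separated from the other eigenvalues, so it is a smooth function. The space $E(A)$ is the graph of
$$\Theta(A):=-(A_H-\mu(A)I)^{-1}B(A):E\to H.$$
If $A\in W_E$ is near $A_0$, then $\mu(A)=0$ and $B(A)=0$. Hence $\Theta(A)=0$, and the differential of $\Theta$ at $A$ is
$$A'\mapsto-A_H^{-1}B(A').$$
Its image is $A_H^{-1}\mathcal B$. In particular, $\Theta$ has rank $\dim\mathcal B$ at $A_0$, and at least this rank nearby.

Now let $A\in W$ be any matrix near $A_0$. The map $\Theta$ is constant on a neighborhood of $A$ in the linear space $W_{E(A)}+\mathbb RI$. By the choice of $A_0$, this space has dimension at least $\dim W_E+1$. By (10), the rank of $\Theta$ at $A$ is at most $\dim\mathcal B$.

Thus $\Theta$ has constant rank near $A_0$, and it maps a small neighborhood of $A_0$ onto a submanifold of dimension $\dim\mathcal B$. For every $A\in W_E$ in this neighborhood, $A_H^{-1}\mathcal B$ is the tangent space of that submanifold at $0$. Therefore $A_H^{-1}\mathcal B=(A_0)_H^{-1}\mathcal B$. This gives (11) for $A$ near $A_0$, and then for all $A\in W_E$ by linearity. $\square$

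**Lemma 4.2** *Let $W'$ be a $k$-admissible space on an orthogonal sum $H'\oplus H''$. Suppose that $I\in W'$ and that all elements of $W'$ are block diagonal. Let $W_0$ consist of those elements that vanish on $H'$. If $W_0\neq\{0\}$, then some nonzero subspace of $H''$ carries a $k$-admissible space of dimension at least $\dim W_0$.*

**Proof** Let $P\in W_0$ be positive semidefinite of maximal rank, possibly zero, and let $N$ be its kernel in $H''$. By maximality, every positive semidefinite element of $W_0$ annihilates $N$.

Suppose that $\dim N<k$. For $A\in W_0$ and large $L$, the index of $A+LP$ is at most $\dim N$. Hence $A+LP$ is positive semidefinite, and $AN=\{0\}$. So $W_0$ is itself $k$-admissible on the orthogonal complement of $N$ in $H''$.

Suppose that $\dim N\ge k$. We show that $W_0+\mathbb RI_{H''}$ is $k$-admissible on $H''$. Let $A\in W_0$. If $c\ge0$, then $A+cI_{H''}$ has the same index as $A+cI\in W'$. If $c<0$, then either $A$ has index at least $k$, or $A$ is positive semidefinite and $A+cI_{H''}$ is negative definite on $N$. In both cases the index of $A+cI_{H''}$ is at least $k$. $\square$

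**Theorem 4.1** *Let $n,m,p\ge1$ and $k:=m+p-1$. If $n<k$, there is no regular Lagrangian class of type $(m,p)$ on an open subset of $\mathbb R^n$. If $n\ge k$, the largest dimension of such a class is*
$$\Delta(n,k)=n+2+\omega_k(n-k).$$
*It is attained on $\mathbb R^n$ by a class $Q(W)$ of quadratic functions, for which all the conclusions of Corollary 3.1 hold.*

**Proof** By Theorem 3.1, Corollary 3.1 and Proposition 4.1, it suffices to prove that
$$\dim W\le1+\omega_k(n-k) \tag{12}$$
for every $k$-admissible $W\subseteq\mathbb S^n$. We argue by induction on $n$.

Assume $I\in W$ and take $A_0$ from Lemma 4.1. If $H=\{0\}$, then $W=\mathbb RI$ by Lemma 2.3, and (12) holds. Otherwise, make a linear change of variables in $H$ so that $(A_0)_H=I_H$. We regard $W_E$ as a space of symmetric operators on $H$. It is $k$-admissible and contains $I_H$.

Let $\mathfrak A$ be the algebra generated by $W_E$. It is closed under transposition. By (11) and Lemma 2.3,
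$$\mathfrak A\mathcal B\subseteq\mathcal B,\qquad B^\top B\text{ is scalar for every }B\in\mathcal B. \tag{13}$$

Decompose $H=\bigoplus_i\mathbb F_i^{r_i\times s_i}$ as in Lemma 2.2. Let $\mathcal C_i$ be the space of those $B\in\mathcal B$ whose range lies in the first row of the $i$-th summand. By (13), we may multiply elements of $\mathcal B$ by the matrix units of $\mathfrak A$. It follows that $\mathcal B$ is the direct sum, over $i$, of $r_i$ copies of $\mathcal C_i$. It also follows that $\mathcal C_i$ is a left $\mathbb F_i$-vector space of real-linear maps $E\to\mathbb F_i^{1\times s_i}$. If $u_i$ is its dimension over $\mathbb F_i$, then
$$\dim\mathcal B=\sum_i\delta_ir_iu_i. \tag{14}$$

For $B,B'\in\mathcal C_i$ and $c\in\mathbb F_i$, the form $z\mapsto|(cB+B')z|^2$ is a multiple of $|z|^2$ by (13). Expanding it and varying $c$, we obtain
$$(Bz)(B'z)^*=|z|^2\,\langle B,B'\rangle,\qquad z\in E,$$
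where $\langle\cdot,\cdot\rangle$ is a positive definite $\mathbb F_i$-valued Hermitian form on $\mathcal C_i$. An orthonormal basis of $\mathcal C_i$ therefore gives the rows of a map satisfying (3) on $E$. Since $\dim E\ge k$, we conclude that
$$u_i\le\eta_{\mathbb F_i}(k,s_i). \tag{15}$$
In particular, $\tau_i:=(\mathbb F_i,r_i,s_i)$ is a block whenever $u_i\ge1$.

Let $H'$ be the sum of the summands with $u_i\ge1$, and let $H''$ be the sum of the others. The elements of $W_E$ act on each summand as Hermitian matrices. Let $W_0$ consist of those that vanish on $H'$. By (10), (14) and (15),
$$\dim W\le1+\sum_{u_i\ge1}w(\tau_i)+\dim W_0\le1+\omega_k(\dim H')+\dim W_0 .$$
Lemma 4.2, the induction hypothesis and (8) give $\dim W_0\le\omega_k(\dim H'')$. Finally, $\dim H'+\dim H''\le n-k$, so the superadditivity of $\omega_k$ yields (12). $\square$

**Corollary 4.1** *For all $n\ge k$ we have $\Delta(n,k)\le2n^2/k^2+3n$. Moreover,*
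$$\Delta(n,k)=\begin{cases}n+2,&k\le n<2k,\\ n+3+\eta_{\mathbb R}(k,n-k),&2k\le n<3k.\end{cases}$$

**Proof** For a block $\tau=(\mathbb F,r,s)$, put $\kappa(\tau):=\delta/(2(\delta s)^2)$. Since $\eta_{\mathbb F}(k,s)\le s$,
$$w(\tau)\le\kappa(\tau)\nu(\tau)^2+2\nu(\tau). \tag{16}$$
As $\kappa(\tau)\le2/k^2$, we get $\omega_k(N)\le2N^2/k^2+2N$, which gives the first assertion.

Every block has size at least $rk$. Hence $\omega_k(N)=0$ for $N<k$. For $k\le N<2k$, a list contains at most one block, and this block has $r=1$. By (4), the best one is $(\mathbb R,1,N)$, so
$$\omega_k(N)=1+\eta_{\mathbb R}(k,N),\qquad k\le N<2k. \tag{17}$$
$\square$

## 5 A Closed Formula for a Large Number of Variables

For fixed $k\ge3$ and large $n$, one quaternionic block dominates in (7). We first compute its Hurwitz number.

**Lemma 5.1** *Let $s:=\lceil k/4\rceil$. Then $\eta_{\mathbb H}(k,s)=2$ if $k=5$, and $\eta_{\mathbb H}(k,s)=1$ otherwise.*

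**Proof** We know that $1\le\eta_{\mathbb H}(k,s)\le s$, which settles $s=1$. For $k=5$, the map
$$M(t,q):=\begin{pmatrix}t&q\\-\bar q&t\end{pmatrix},\qquad(t,q)\in\mathbb R\times\mathbb H, \tag{18}$$
satisfies (3). Now let $k\ge6$, and suppose that (3) holds with $u=2$.

*Case $s=2$* (see also [16]). The matrices $M(e_i)M(e_6)^*$, $i=1,\dots,5$, anticommute and have square $-I$. They define a unital homomorphism from the corresponding Clifford algebra into $\mathbb H^{2\times2}$. That Clifford algebra is $\mathbb C^{4\times4}$, which is simple and has real dimension $32>16$. This is impossible.

*Case $s=3$.* Here $k\ge9$, so (4) gives $\eta_{\mathbb R}(9,12)\ge8$. This contradicts Lemma 2.1, since $\binom{12}4=495$ is odd.

*Case $s\ge4$.* On the left vector space $\mathbb H^{1\times s}$, write $\langle y,z\rangle:=yz^*$. Let $S$ be the range of the first row of $M$. Its real orthogonal complement $S^\perp$ has dimension $4s-k\le3$. The second row of $M$ defines a real-linear isometry $J:S\to\mathbb H^{1\times s}$ with $\langle y,Jy\rangle=0$. By polarization,
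$$\langle x,Jy\rangle=-\langle y,Jx\rangle,\qquad x,y\in S. \tag{19}$$
Let $S_0\subseteq S$ be the orthogonal complement of the quaternionic span of $S^\perp$. It is a quaternionic subspace, and it is nonzero because $s\ge4$.

Take a unit vector $x\in S_0$, and set $z:=Jx$ and $z':=J(\mathrm ix)$. By (19), the real-linear map
$$L(y):=\langle y,z'\rangle-\mathrm i\langle y,z\rangle$$
vanishes on $S$. Hence its rank is at most $3$, and $(\ker L)^\perp\subseteq S^\perp$.

If $z'\notin\mathbb Hz$, then $L$ maps the orthogonal complement of $\mathbb Hz$ onto $\mathbb H$, which is impossible. So $z'\in\mathbb Hz$, and $(\ker L)^\perp\subseteq\mathbb Hz$. Moreover, $L(cz)=c\langle z,z'\rangle-\mathrm ic$ cannot vanish for both $c=1$ and $c=\mathrm j$. Since $L(\mathrm iy)=\mathrm iL(y)$, the rank of $L$ is at least $2$. Therefore
$$\dim_{\mathbb R}(S^\perp\cap\mathbb Hz)\ge2 .$$

As $\dim S^\perp\le3$, this has two consequences. First, the quaternionic line $\mathbb Hz$ does not depend on $x$, so $J$ embeds $S_0$ in a space of real dimension $4$. Second, the quaternionic span of $S^\perp$ has quaternionic dimension at most $2$, so $\dim_{\mathbb R}S_0\ge4(s-2)\ge8$. These statements are contradictory. $\square$

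**Theorem 5.1** *Let $k\ge3$ and $a:=4\lceil k/4\rceil$. There is $n_0(k)$ such that, if $n\ge n_0(k)$ and $n-k=ra+t$ with $0\le t<a$, then*
$$\Delta(n,k)=\begin{cases}n+2+2r^2+3r+\epsilon,&k\ne5,\\ n+2+2r^2+7r+\epsilon,&k=5,\end{cases}$$
*where*
$$\epsilon:=\begin{cases}0,&t<k,\\ t-k+2,&t\ge k,\ k\text{ odd},\\ 3,&t\ge k,\ k\text{ even}.\end{cases}$$
*In particular, $\Delta(n,k)=n^2/(8\lceil k/4\rceil^2)+O(n)$ for fixed $k\ge3$.*

**Proof** All implied constants depend only on $k$. Put $N:=n-k$ and $\kappa_0:=2/a^2$.

The blocks $(\mathbb H,r',a/4)$ have $\kappa(\tau)=\kappa_0$. All other blocks have $\kappa(\tau)\le\kappa_1$ for some $\kappa_1<\kappa_0$. Indeed, a real block has $\delta s\ge k>a/2$. A complex block has $\delta s\ge2\lceil k/2\rceil>a/\sqrt2$. Any other quaternionic block has $\delta s\ge a+4$.

The single block $\tau_*:=(\mathbb H,r,a/4)$ shows that $\omega_k(N)\ge\kappa_0N^2-O(N)$. For an optimal list, (16) gives
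$$\omega_k(N)\le N\max_i\kappa(\tau_i)\nu(\tau_i)+2N .$$
Hence some block of the list has $\kappa(\tau_i)\nu(\tau_i)\ge\kappa_0N-O(1)$. For large $N$, this block is $(\mathbb H,r',a/4)$ with $r'\le r$, and its size is $N-O(1)$. The other blocks then have total size $O(1)$, and so total weight $O(1)$.

If $r'<r$, replacing the whole list by $\tau_*$ increases the weight by at least $4(r-1)-O(1)$. For large $N$ this contradicts optimality. So $r'=r$, and
$$\omega_k(N)=w(\tau_*)+\omega_k(t).$$
By Lemma 5.1, $w(\tau_*)$ equals $2r^2+3r$ for $k\ne5$ and $2r^2+7r$ for $k=5$. It remains to show that $\omega_k(t)=\epsilon$. This is clear for $t<k$.

Let $k\le t<a$. Since $a<2k$, formula (17) applies. Write $k=4j+k'$ and $t=4j+t'$ with $1\le k'\le t'\le3$. Put $u:=t'-k'+1$ if $k'$ is odd, and $u:=2$ if $k'=2$.

Multiplication by real or complex numbers gives a bilinear map $\mathbb R^u\times\mathbb R^{k'}\to\mathbb R^{t'}$ that multiplies norms. Its direct sum with quaternion multiplication $\mathbb R^u\times\mathbb H^j\to\mathbb H^j$ shows that $\eta_{\mathbb R}(k,t)\ge u$. In each case $t-k<u$ and $\binom tu\equiv\binom{t'}u\equiv1\pmod 2$. Lemma 2.1 therefore gives $\eta_{\mathbb R}(k,t)=u$, and $\omega_k(t)=1+u=\epsilon$. $\square$

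**Example 5.1** Let $k=4s$ and $n=Rk$. The forms $\operatorname{Re}\operatorname{tr}(Y^*AY)$ on $\mathbb H^{R\times s}$ are those of (9) for the block $(\mathbb H,R-1,s)$. They generate a regular Lagrangian class of dimension $n+1+R(2R-1)$, which is the largest possible for large $R$. Its quadratic part is asymptotically four times as large as that of the real quadratic matrix programs of [9] on $\mathbb R^{R\times k}$.

**Example 5.2** Let $k=5$ and $n=8r+5$, and let $M$ be given by (18). For $z\in\mathbb R^5$ and $Y\in\mathbb H^{r\times2}$, consider the functions
$$\alpha|z|^2+\operatorname{Re}\operatorname{tr}\big(Y^*AY+2Y^*GM(z)\big)+\text{affine function},$$
with $A=A^*\in\mathbb H^{r\times r}$ and $G\in\mathbb H^{r\times2}$. By Corollary 3.1, $\phi$ is a gap function for every weak VQEP built from them with $m+p\le6$, for arbitrary variable cones with nonempty interior, provided that the Slater condition holds at every $x\in K(x)$. The class has dimension $n+2+2r^2+7r$. For large $r$, no regular Lagrangian class with $m+p=6$ is larger.

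## 6 Conclusions

We have determined the largest dimension of a regular linear class of $C^2$ functions for which saddle point conditions are necessary in VQEP, for every number of variables, criteria and constraints. The answer depends on $m$ and $p$ only through $m+p$, and it is always attained by quadratic functions. It does not change if one requires, in addition, generalized subconvexlikeness and saddle point conditions for all variable cones with nonempty interior. For $k\ge3$ and many variables it is given by a closed formula, governed by the quaternions.

We have not classified all the classes that attain the maximum. It would be of interest to know whether, for fixed $k$ and large $n$ with $t<k$ in Theorem 5.1, each of them becomes quadratic after a local change of variables and multiplication by a positive function. The corresponding extremal problem for cones with empty interior is also left open.

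## References

[1] Giannessi, F.: Constrained Optimization and Image Space Analysis. Springer, New York (2005)

[2] Li, J., Mastroeni, G.: Image convexity of generalized systems and applications. J. Optim. Theory Appl. **169**, 91–115 (2016)

[3] Li, J., Mastroeni, G.: Refinements on gap functions and optimality conditions for vector quasi-equilibrium problems via image space analysis. J. Optim. Theory Appl. **177**, 696–716 (2018)

[4] De Lara, M., Hiriart-Urruty, J.-B.: A fresh geometrical look at the general S-procedure. arXiv:2102.05886 (2021)

[5] Pólik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. **49**, 371–418 (2007)

[6] Fradkov, A.L., Yakubovich, V.A.: The S-procedure and a duality relation in nonconvex problems of quadratic programming. Vestnik Leningrad Univ. Math. **6**, 101–109 (1979)

[7] Au-Yeung, Y.H., Poon, Y.T.: A remark on the convexity and positive definiteness concerning Hermitian matrices. Southeast Asian Bull. Math. **3**, 85–92 (1979)

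[8] Faybusovich, L.: Jordan-algebraic approach to convexity theorems for quadratic mappings. SIAM J. Optim. **17**, 558–576 (2006)

[9] Beck, A.: Quadratic matrix programming. SIAM J. Optim. **17**, 1224–1238 (2007)

[10] Wang, A.L., Kılınç-Karzan, F.: On the tightness of SDP relaxations of QCQPs. Math. Program. **193**, 33–73 (2022)

[11] Kuiper, N.H.: Minimal total absolute curvature for immersions. Invent. Math. **10**, 209–238 (1970)

[12] Gutkin, E., Jonckheere, E.A., Karow, M.: Convexity of the joint numerical range: topological and differential geometric viewpoints. Linear Algebra Appl. **376**, 143–171 (2004)

[13] Shapiro, D.B.: Compositions of Quadratic Forms. De Gruyter, Berlin (2000)

[14] Maehara, T., Murota, K.: A numerical algorithm for block-diagonal decomposition of matrix $*$-algebras with general irreducible components. Japan J. Indust. Appl. Math. **27**, 263–293 (2010)

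[15] Ishi, H.: Matrix realization of a homogeneous cone. In: Geometric Science of Information, Lecture Notes in Comput. Sci. **9389**, 248–256. Springer, Cham (2015)

[16] Adams, J.F., Lax, P.D., Phillips, R.S.: On matrices whose real linear combinations are nonsingular. Proc. Amer. Math. Soc. **16**, 318–322 (1965)
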